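\documentclass[journal,10pt,final]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathtools,booktabs,cite,url}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\deq}{\vcentcolon=}
\newcommand{\cL}{\mathcal L}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bu}{\bm u}
\newcommand{\bsg}{\bm \sigma}
\newcommand{\bw}{\bar{w}}
\newcommand{\Go}{G_{\textrm{o}}}

\begin{document}

\title{Average-Cost Optimal Control of Switched Boolean Control Networks: A Short Proof Without Path Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the infinite-horizon average-cost control of a constrained switched Boolean control network from a given initial state, assuming that the constraints admit an infinite trajectory. Gao, Sun, Xiang, Qin, and Lee proved that the optimal cost is the minimum cycle mean of a graph on the reachable states, and that a state feedback obtained from Karp's algorithm attains it. We give a shorter, self-contained proof. First, the optimality theorem follows in a few lines by comparing each instant with the first visit to the current state. This step needs neither a decomposition into cycles nor a potential function. Then, one telescoping sum yields the existence of a simple minimum-mean cycle, Karp's formula, and the Chaturvedi--McConnell rule for extracting the cycle. The original proof quotes the last two results. The algorithm and its running time are unchanged.
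\end{abstract}

\section{Introduction}\label{sec: intro}
\IEEEPARstart{B}{oolean} networks go back to Kauffman's model of gene regulation \cite{kauffman}. Adding external inputs and a choice among several update rules gives a switched Boolean control network (SBCN). The semi-tensor product puts such a system into an algebraic form \cite{cheng} in which control problems are conveniently posed.

One of these problems is infinite-horizon optimal control (IHOC) with average cost. For networks without switching, it has been treated through optimal cycles \cite{zhao}, value iteration \cite{fornasini}, and policy iteration \cite{wu}. Gao \textit{et al.} \cite{gao} allow both switching and constraints. Their main theorem \cite[Theorem 1]{gao} says that it is optimal to steer the network into a minimum-mean cycle (MMC) of the \textit{optimal state transition graph} (OSTG), using a cheapest action for each transition. Two companion results \cite[Theorems 2 and 3]{gao} realize this by state feedback and construct the trajectory.

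The proof in \cite{gao} decomposes a long path into simple cycles and a simple remainder, a device also familiar from mean-payoff games \cite{ehrenfeucht,zwick}. The other standard tool for such bounds is a shortest-path potential \cite{edmonds,young}, whose existence is itself usually proved by deleting cycles. The construction in \cite{gao} rests on two further results. One is Karp's formula for the minimum cycle mean \cite{karp}. The other is the theorem of Chaturvedi and McConnell \cite{chaturvedi}, which corrected Karp's procedure for recovering a cycle.

The contribution of this note is a simpler proof of these known results, in two parts. (i) We prove the main theorem directly from the definitions. Between the first visit to a state and any later visit, the accumulated cost in excess of the minimum cycle mean cannot decrease. There are finitely many first visits, so this excess is bounded below. (ii) We prove the construction without quoting \cite{karp} or \cite{chaturvedi}. We define a number by Karp's expression and read off from that definition a potential that is tight along the whole path computed by the algorithm. The potential is a known one \cite{hartmann,zeh}; the saving comes from verifying it before anything is known about cycles. As in \cite{gao}, the initial state is fixed and the problem is assumed feasible.

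Section \ref{sec: pre} fixes notation, Section \ref{sec: problem} states the problem, and Section \ref{sec: ostg} recalls the OSTG. All proofs are in Section \ref{sec: solve}. Section \ref{sec: comparison} compares them with earlier ones, and Section \ref{sec: conclusion} concludes.

\section{Preliminaries}\label{sec: pre}
\subsection{Notations}
We keep the notation of \cite{gao}. The $i$-th column of a matrix $A$ is $\textrm{Col}_i(A)$. Put $\delta_n^i \deq \textrm{Col}_i(I_n)$ and $\Delta_n \deq \{\delta_n^1,\dots,\delta_n^n\}$. The $n\times q$ matrices with all columns in $\Delta_n$ form the set $\cL_{n\times q}$.

\subsection{Algebraic Form of SBCNs}
Take an SBCN with $n$ state variables, $m$ inputs, and $z$ subsystems, and put $N\deq 2^n$ and $M\deq 2^m$. Its algebraic form is
\begin{equation}\label{eq: sbcn}
x(t+1)=L_{\sigma(t)}u(t)x(t),
\end{equation}
where $x(t)\in\Delta_N$, $u(t)\in\Delta_M$, and $\sigma(t)\in\Delta_z$ selects one of $z$ matrices in $\cL_{N\times MN}$. The semi-tensor product $u(t)x(t)$ equals $u(t)\otimes x(t)$. A pair $(u,\sigma)$ is an \textit{action}.

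\subsection{Graph, Path, and Cycle}
\begin{definition}\label{def: graph}
Let $G=(V,E,w)$ be a finite directed graph, with loops allowed and with weights $w:E\to\bbR$.
\begin{itemize}
\item A \textit{path} is a sequence $p=\langle v_0,\dots,v_k\rangle$, $k\ge0$, with every $(v_t,v_{t+1})\in E$. It has $\psi(p)\deq k$ edges and weight $w(p)\deq\sum_{t<k}w(v_t,v_{t+1})$. It is \textit{simple} if no vertex repeats.
\item A \textit{cycle} is a path $c$ with $k\ge1$ and $v_k=v_0$. It is a \textit{simple cycle} if $v_0,\dots,v_{k-1}$ are distinct. Its \textit{mean} is $\bw(c)\deq w(c)/\psi(c)$.
\item An \textit{MMC} is a cycle $c^*$ with $\bw(c^*)\le\bw(c)$ for every cycle $c$.
\end{itemize}
\end{definition}
These are the conventions of \cite{gao}. In particular, paths and cycles may repeat vertices.

\section{Problem Formulation}\label{sec: problem}
\begin{problem}\label{prob: 1}
Fix a stage cost $g:\Delta_N\times\Delta_M\times\Delta_z\to\bbR$, constraint sets $C_x\subseteq\Delta_N$, $C_u(x)\subseteq\Delta_M$, $C_\sigma(x)\subseteq\Delta_z$, and a state $x_0\in C_x$. An infinite action sequence $(\bu,\bsg)$ is \textit{feasible} if the trajectory of \eqref{eq: sbcn} from $x(0)=x_0$ satisfies
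\begin{equation*}
x(t)\in C_x,\quad u(t)\in C_u(x(t)),\quad \sigma(t)\in C_\sigma(x(t))
\end{equation*}
for all $t\ge0$. Among feasible sequences, minimize
\begin{equation}\label{eq: J}
J(\bu,\bsg)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}g(x(t),u(t),\sigma(t)).
\end{equation}
\end{problem}

We write $J^*$ for the optimal value. Throughout, as in \cite{gao}, we assume that a feasible sequence exists.

\begin{remark}
The limit in \eqref{eq: J} need not exist for every sequence. We bound the lower limit for all feasible sequences and attain the bound with a true limit. The results therefore also hold with $\liminf$ or $\limsup$ in \eqref{eq: J}.
\end{remark}

\section{Optimal State Transition Graph (OSTG)}\label{sec: ostg}
Call an action $(u,\sigma)$ \textit{admissible} at $x\in C_x$ if $u\in C_u(x)$, $\sigma\in C_\sigma(x)$, and $L_\sigma ux\in C_x$.

\begin{definition}\cite{gao}\label{def: OSTG}
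The vertices of the OSTG $\Go=(V,E,w,x_0)$ are the states reachable from $x_0$ by zero or more admissible actions. A pair $(v,v')$ of vertices is an edge if some admissible action takes $v$ to $v'$. Its weight $w(v,v')$ is the least value of $g(v,u,\sigma)$ over these actions, and an action attaining it is an \textit{optimal action} for the edge.
\end{definition}

By definition, the trajectory of a feasible sequence is an infinite path from $x_0$ in $\Go$, and
\begin{equation}\label{eq: g>=w}
g(x(t),u(t),\sigma(t))\ge w(x(t),x(t+1)).
\end{equation}
Conversely, optimal actions along any infinite path from $x_0$ form a feasible sequence, for which \eqref{eq: g>=w} is an equality. A trajectory \textit{converges} to a cycle if, from some time on, it runs around that cycle forever.

\section{Solve IHOC with Average Cost using the OSTG}\label{sec: solve}
\subsection{Solution based on First Visits}
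The following is the main theorem of \cite{gao}. The MMC need not be simple here.

\begin{theorem}\label{thm: optimal}
Let $c^*$ be an MMC in the OSTG of Problem \ref{prob: 1}. Then $J^*=\bw(c^*)$. This value is attained by every sequence of optimal actions whose trajectory converges to $c^*$.
\end{theorem}
\begin{IEEEproof}
Put $\mu\deq\bw(c^*)$. For a feasible sequence, let
\begin{equation*}
S(T)\deq\sum_{t=0}^{T-1}\big(g(x(t),u(t),\sigma(t))-\mu\big).
\end{equation*}
Given $T$, let $\tau$ be the first time at which the trajectory visits the state $x(T)$. Either $\tau=T$, or $c=\langle x(\tau),\dots,x(T)\rangle$ is a cycle and \eqref{eq: g>=w} gives
\begin{equation*}
S(T)-S(\tau)\ge w(c)-\mu\,\psi(c)\ge0 .
\end{equation*}
The trajectory has at most $|V|$ first-visit times, so $S$ is bounded below. Hence $\liminf S(T)/T\ge0$, that is, $J\ge\mu$.

If the actions are optimal and the trajectory converges to $c^*$, each lap of $c^*$ adds $w(c^*)-\mu\,\psi(c^*)=0$ to $S$. Then $S$ is eventually periodic, so $J=\mu$. Such a sequence exists because $c^*$ is reachable from $x_0$.
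\end{IEEEproof}

For a simple MMC, the passage to state feedback is routine, and we follow \cite[Theorem 2]{gao}. The existence of a simple MMC is proved in Theorem \ref{thm: construction}.

\begin{theorem}\label{thm: feedback}
Let $c^*$ be a simple MMC in the OSTG of Problem \ref{prob: 1}.
\begin{enumerate}
\item There is a trajectory
\begin{equation}\label{eq: lasso}
s^*=(v_0,\dots,v_{\alpha-1},v_\alpha,\dots,v_\beta,v_\alpha,\dots,v_\beta,\dots)
\end{equation}
in $\Go$ such that $v_0=x_0$, $0\le\alpha\le\beta<|V|$, the states $v_0,\dots,v_\beta$ are distinct, and $\langle v_\alpha,\dots,v_\beta,v_\alpha\rangle$ is $c^*$ up to its starting point.
\item For any such $s^*$, write $v_t=\delta_N^{i_t}$ and $v_{\beta+1}\deq v_\alpha$. Let $K_u\in\cL_{M\times N}$ and $K_\sigma\in\cL_{z\times N}$ be any matrices such that $(\textrm{Col}_{i_t}(K_u),\textrm{Col}_{i_t}(K_\sigma))$ is an optimal action for $(v_t,v_{t+1})$, $0\le t\le\beta$. Such matrices exist, and the feedback
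\begin{equation}\label{eq: feedback}
u(t)=K_ux(t),\qquad \sigma(t)=K_\sigma x(t)
\end{equation}
generates $s^*$ and is optimal.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
A path from $x_0$ to $c^*$ with the fewest edges is simple and meets $c^*$ only at its end. Continuing around $c^*$ gives \eqref{eq: lasso}. The indices $i_0,\dots,i_\beta$ are distinct, so no column is prescribed twice. At $v_t$, the law \eqref{eq: feedback} applies an optimal action leading to $v_{t+1}$. It thus generates $s^*$, and Theorem \ref{thm: optimal} applies.
\end{IEEEproof}

\subsection{Construction of the Optimal Trajectory}
Put $\nu\deq|V|$. Let $F(k,v)$ be the least weight of a $k$-edge path from $x_0$ to $v$, or $\infty$ if there is none. Thus $F(0,x_0)=0$, $F(0,v)=\infty$ for $v\ne x_0$, and
\begin{equation}\label{eq: dp}
F(k+1,v')=\min_{(v,v')\in E}\big(F(k,v)+w(v,v')\big).
\end{equation}
We use Karp's expression \cite{karp} only as a \emph{definition}:
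\begin{equation}\label{eq: karp}
\lambda\deq\min_{v\in V}\ \max_{0\le k<\nu}\frac{F(\nu,v)-F(k,v)}{\nu-k},
\end{equation}
where the maximum is read as $\infty$ when $F(\nu,v)=\infty$. Every vertex is reachable in fewer than $\nu$ steps, and some $F(\nu,v)$ is finite by feasibility. Hence $\lambda$ is finite, and so is
\begin{equation}\label{eq: h}
h(v)\deq\min_{0\le k<\nu}f(k,v),\quad\text{where } f(k,v)\deq F(k,v)-k\lambda .
\end{equation}
Let $v^*$ be any minimizer in \eqref{eq: karp}, and let $p^*$ be any $\nu$-edge path from $x_0$ to $v^*$ of weight $F(\nu,v^*)$.

\begin{lemma}\label{lemma: tight}
The reduced weight
\begin{equation*}
r(v,v')\deq w(v,v')-\lambda+h(v)-h(v')
\end{equation*}
is nonnegative on every edge of $\Go$ and zero on every edge of $p^*$.
\end{lemma}
\begin{IEEEproof}
If $F(\nu,v)<\infty$, the quotient in \eqref{eq: karp} minus $\lambda$ has the sign of $f(\nu,v)-f(k,v)$. At each such $v$ some quotient is at least $\lambda$, and at $v^*$ all are at most $\lambda$. Therefore
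\begin{equation}\label{eq: key}
f(\nu,v)\ge h(v)\ \text{ for all } v\in V,\qquad f(\nu,v^*)=h(v^*).
\end{equation}
Given an edge $(v,v')$, choose $k<\nu$ with $h(v)=f(k,v)$. Then
\begin{equation*}
h(v')\le f(k+1,v')\le h(v)+w(v,v')-\lambda .
\end{equation*}
The first inequality holds by \eqref{eq: h} if $k+1<\nu$ and by \eqref{eq: key} if $k+1=\nu$. The second holds by \eqref{eq: dp}. Thus $r\ge0$.

Along $p^*$, the sum of $r$ telescopes to
\begin{equation*}
f(\nu,v^*)+h(x_0)-h(v^*)=h(x_0)\le f(0,x_0)=0 .
\end{equation*}
Its terms are nonnegative, so all of them vanish.
\end{IEEEproof}

The first statement below contains Karp's formula \cite{karp} and the theorem of Chaturvedi and McConnell \cite{chaturvedi} for $\Go$. The second is \cite[Theorem 3]{gao}.

\begin{theorem}\label{thm: construction}
Suppose that Problem \ref{prob: 1} is feasible. Let $v^*$ be a minimizer in \eqref{eq: karp}, and let $p^*=\langle v_0,\dots,v_\nu\rangle$ be a path from $x_0$ to $v^*$ of weight $F(\nu,v^*)$.
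\begin{enumerate}
\item The minimum cycle mean of $\Go$ is $\lambda$, and every cycle made of edges of $p^*$ is an MMC.
\item Let $\beta+1$ be the first index at which $p^*$ repeats a vertex, say $v_{\beta+1}=v_\alpha$ with $\alpha\le\beta$. Then $\langle v_\alpha,\dots,v_\beta,v_\alpha\rangle$ is a simple MMC, and $v_0,\dots,v_\beta$ give an optimal trajectory \eqref{eq: lasso}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Around a cycle $c$, the sum of $r$ is $w(c)-\lambda\psi(c)$. By Lemma \ref{lemma: tight}, $\bw(c)\ge\lambda$, with equality if $c$ uses only edges of $p^*$. Since $p^*$ lists $\nu+1$ vertices, it has a first repetition. This closes a cycle on $p^*$, and $v_0,\dots,v_\beta$ are distinct. That cycle is thus a simple MMC of mean $\lambda$, and Theorem \ref{thm: feedback} gives the optimality of the trajectory.
\end{IEEEproof}

\begin{remark}
The condition $w(p^*)=F(\nu,v^*)$ is left implicit in the statement of \cite[Theorem 3]{gao}. It appears in the lemma invoked in its proof and in the accompanying algorithm, and it cannot be dropped. For instance, take $V=\{a,b\}$, $x_0=a$, and three edges with $w(a,a)=1$ and $w(a,b)=w(b,b)=0$. Then $\lambda=0$ and $v^*=b$, but the cycle on $\langle a,a,b\rangle$ has mean $1$.
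\end{remark}

\begin{remark}\label{rmk: simple}
The proof of Theorem \ref{thm: optimal} compares $c^*$ with all cycles, as the definition in \cite{gao} permits. Minimizing over simple cycles only gives the same value $\lambda$, by Theorem \ref{thm: construction}. Lemma \ref{lemma: tight} also gives the lower bound by itself, since summing $r\ge0$ along a feasible trajectory yields
\begin{equation*}
\sum_{t=0}^{T-1}g(x(t),u(t),\sigma(t))\ge T\lambda+h(x(T))-h(x_0).
\end{equation*}
\end{remark}

\textit{Time Complexity Analysis:} The procedure justified by Theorem \ref{thm: construction} is that of \cite{gao}; the functions $h$ and $r$ need not be computed. Breadth-first search builds $\Go$ in $O(zM\nu)$ operations. The recursion \eqref{eq: dp} takes $O(\nu|E|)$, evaluating \eqref{eq: karp} takes $O(\nu^2)$, and backpointers give $p^*$ in $O(\nu)$. As $|E|\le zM\nu$ and $\nu\le N$, the total is $O(zMN^2)$.

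\begin{example}\label{ex: 1}
Table \ref{tbl: example} lists the OSTG of \cite[Example 1]{gao}, computed from the transition matrices, costs, and constraints given there. We write $i$ for $\delta_8^i$, so $x_0=1$. As found in \cite{gao}, $\lambda=3.5$, and one may take $p^*=\langle1,7,8,2,5,7,8,2\rangle$. The table shows that $r\ge0$ on all edges and $r=0$ along $p^*$. The first repetition gives the MMC $\langle7,8,2,5,7\rangle$, and $J^*=3.5$.
\end{example}

\begin{table}[tb]
\centering
\caption{Potential and Reduced Weights in Example \ref{ex: 1}}
\label{tbl: example}
\begin{tabular}{cclll}
\toprule
$v$ & $h(v)$ & \multicolumn{3}{l}{Successors $v'$, with $(w(v,v'),\,r(v,v'))$}\\
\midrule
1 & 0   & 3: $(7,0)$   & 7: $(9,0)$   & \\
2 & 4.5 & 5: $(5,0)$   & 6: $(7,4.5)$ & \\
3 & 3.5 & 3: $(7,3.5)$ & 7: $(6,0.5)$ & 8: $(8,4)$\\
5 & 6   & 3: $(5,4)$   & 7: $(3,0)$   & \\
6 & 3.5 & 5: $(7,1)$   & 6: $(5,1.5)$ & \\
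7 & 5.5 & 3: $(5,3.5)$ & 7: $(4,0.5)$ & 8: $(2,0)$\\
8 & 4   & 1: $(5,5.5)$ & 2: $(4,0)$   & 6: $(3,0)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with Existing Proofs}\label{sec: comparison}
\subsection{The Optimal Value}
The lower bound in \cite{gao} extracts simple cycles from a path one at a time, tracks the multiset of edges, and estimates the remainder. In its leanest form, this argument subtracts $\mu$ from all weights and deletes cycles repeatedly until the path is simple. The potential argument uses the same deletion to show that shortest distances for $w-\mu$ are finite, and then adds a telescoping sum.

Both arguments bound $S$ below by a constant common to all trajectories. The theorem does not need this uniformity, because any constant disappears after division by $T$. Once the constant may depend on the trajectory, its values at first visits supply one. The iteration is then replaced by a single use of the definition of an MMC. The computation showing that $\mu$ is attained is essentially that of \cite{gao}.

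\subsection{The Construction}
The standard proofs of Karp's formula \cite{karp}, \cite[Ch.~8]{schrijver} start from an MMC and shift its mean to zero. They obtain one inequality by deleting a cycle from a $\nu$-edge path. For the other, they prolong a shortest path around the MMC until it has exactly $\nu$ edges and check that it is still shortest. Locating an MMC on $p^*$ takes a further argument \cite{chaturvedi}. In addition, \cite{gao} uses a convex-combination argument to pass from an MMC to a simple one. Lemma \ref{lemma: tight} replaces these four steps, and it does not presuppose that an MMC exists.

The ingredients of the lemma are classical. Reduced weights appear in \cite{edmonds}, and the step from \eqref{eq: key} to $r\ge0$ is the stopping test of the Bellman--Ford method. The closest earlier work is that of Hartmann and Orlin \cite{hartmann}, who form potentials like \eqref{eq: h} from Karp's table to test a candidate cycle for optimality. Zeh \cite{zeh} uses the same expression to find an MMC after its mean has been computed. Our observation is that the definition \eqref{eq: karp} already says \eqref{eq: key}, and that \eqref{eq: key} alone forces $r$ to vanish on all of $p^*$. We know of no earlier source for this order of argument or for the first-visit proof, although arguments so short may be folklore.

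\section{Conclusion}\label{sec: conclusion}
We reproved the three theorems of \cite{gao} on feasible average-cost problems for SBCNs with a given initial state. The optimal value comes from first visits, and the optimal trajectory comes from one telescoping sum. No result on cycle means is quoted. Apart from the matrix form of the feedback, the proofs use only deterministic dynamics and finite state and action sets, so they apply equally to multi-valued logical networks.

\end{document}
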